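\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\hD}{\hat{\Delta}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hx}{\hat{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{gap}

\begin{document}

\title{A Short Regret Proof for Stochastic Linear Optimization\\ with Adversarial Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

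\begin{abstract}
We give a short proof of the regret bound of \citet{li2019} for stochastic linear optimization over a polytope with an unknown amount of adversarial corruption.
The proof applies to their algorithm with their parameters, and it removes the factor $\log T$ from their corruption term.
It concedes every step of a burn-in period and shows that afterwards even the adversary's entire budget cannot change the greedy action.
One moment generating function bound and one induction suffice.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In stochastic linear optimization with bandit feedback \citep{dani2008}, a player repeatedly picks a point of a set $D\subseteq\reals^d$ and sees a noisy value of an unknown linear function at that point.
Her regret is the reward she loses over $T$ steps by not always picking the best point.
\citet{lykouris2018} proposed, for multi-armed bandits, to let an adversary alter the observations by a total amount $C$ that the player does not know.

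\citet{li2019} brought this model to the linear problem on a polytope.
Their main result, Theorem~5.1, is that with probability at least $1-\delta$ their Support Basis Exploration (SBE) algorithm has regret
\begin{equation}\label{eq:original}
O\left(\frac{d^2C\log T}{\Delta}+\frac{d^5\log(d\log T/\delta)\log T}{\Delta^2}\right),
\end{equation}
where $\Delta$ is the reward gap between the two best vertices.
Their proof follows the corruption from epoch to epoch.
It bounds the estimated gap from both sides using geometrically discounted sums of past corruption, and then accounts for exploitation and exploration in five cases.

We show that this bookkeeping can be dropped.
The bound \eqref{eq:original} is large enough to pay for \emph{every} step up to a time of order $C/\Delta+1/\Delta^2$, with dimension and confidence factors suppressed.
Later epochs are so long that the whole budget $C$ moves an estimate by only a fraction of $\Delta$.
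We may therefore charge the whole budget to each epoch and never ask when it was spent.
After the burn-in, the single inequality ``error at most $\Delta/2$'' shows both that the greedy action is optimal and that exploration is rare.

The resulting proof has two lemmas and uses no probabilistic tool beyond Markov's inequality and the union bound.
It gives \eqref{eq:original} with $d^{3/2}C/\Delta$ as the first term (Corollary~\ref{cor:main}).
It also covers two points that the original argument passes over: it bounds the realized number of exploration steps rather than its mean, and it checks that the estimated gap stays in the range where the tail bound is valid.

\subsection{Related works}

SBE descends from the multi-armed algorithm of \citet{gupta2019}, which was later refined by \citet{hu2025}.
The epoch scheme is due to \citet{gupta2019}, as is the idea of bounding the error of an epoch by a fraction of the previous estimated gap plus the corruption rate.
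Our Lemma~\ref{lem:error} is a statement of this kind.
It replaces Lemmas~4.1 and~4.2 of \citet{li2019}, who treat the noise with a Chernoff--Hoeffding bound and the corruption with a Freedman-type inequality.

Other algorithms have a better dependence on $\Delta$ and $C$, and we claim no new rate for the problem.
\citet{lee2021} obtain a nearly instance-optimal bound with an additive $O(C)$ term when the corruption is linear in the action.
They use a convex program for the sampling distribution, Catoni's estimator, and two-sided gap estimates with discounted corruption sums.
Their proof also cuts the horizon at a time of order $C/\Delta$ plus an instance-dependent constant, and this is the closest precedent we know for our burn-in.
They control the period before the cut by a second regret bound, whereas we only need its length.
\citet{wei2022} allow nonlinear corruption and obtain $\tilde O(\min\{1/\Delta,\sqrt T\}+C)$, with dimension factors suppressed, by running model selection over robust elimination algorithms.
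Best-of-both-worlds algorithms \citep{dann2023,ito2023,kong2023,zhao2026} give gap-dependent bounds on the expected regret through the machinery of adversarial online learning.
For gap-free bounds see \citet{bogunovic2021} and \citet{liu2024}.
We use none of these results, and we know of no analysis of SBE other than the original one.

\section{Preliminaries}
\label{sec:prelim}

The decision set $D\subseteq\reals^d$ is a $d$-dimensional polytope in the Euclidean unit ball, with vertex set $P$.
The hidden vector $\theta$ has $\|\theta\|_2\le1$, and $\inner{\cdot}{\theta}$ has a unique maximizer $x^*$ on $D$.
At step $t$ the player picks $x_t\in D$ and observes
\[
y_t=\inner{x_t}{\theta}+\eta_t+c_t(x_t),
\]
where $\eta_t$ is noise and $c_t:D\to[-1,1]$ is an arbitrary function chosen by the adversary.

Let $\F_t$ be the whole history through step $t$.
The noise is sub-Gaussian: $\E[e^{\lambda\eta_t}\mid\F_{t-1}]\le e^{\lambda^2/2}$ for all real $\lambda$.
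The adversary may base $c_t$ on $\F_{t-1}$ and even on $\eta_t$, but the player's coins at step $t$ are independent of $(\F_{t-1},\eta_t,c_t)$.
The total corruption, the pseudo-regret and the gap are
\[
C=\sum_{t=1}^T\sup_{x\in D}|c_t(x)|,\qquad
\regret=\sum_{t=1}^T\inner{x^*-x_t}{\theta},\qquad
\Delta=\min_{x\in P\setminus\{x^*\}}\inner{x^*-x}{\theta}.
\]
The quantity $C$ may be random, and our bounds hold with its realized value.
A single step has regret at most $2$, so $\Delta\le2$.
Logarithms are natural.
We assume $T\ge3$ and $\delta\in(0,1)$, and write
\[
L=\log(4d\log T/\delta).
\]

Call a basis $S=\{s_1,\dots,s_d\}\subseteq D$ of $\reals^d$ an \emph{$A$-basis} if every $x\in D$ can be written as $\sum_ja_js_j$ with $\sum_j|a_j|\le A$.
Taking $x=s_1$ shows that $A\ge1$.
This is the only geometric property we need.
There are two standard ways to obtain it.

\begin{enumerate}
\item[(a)] \emph{Axes of an ellipsoid.}
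Suppose $E\subseteq D\subseteq\rho E$ for an ellipsoid $E$ centered at the origin, and let $S$ consist of its semi-axes.
Points of $\rho E$ have $\sum_ja_j^2\le\rho^2$, so $S$ is a $\rho\sqrt d$-basis by Cauchy--Schwarz.
\citet{li2019} use the L\"owner--John ellipsoid, for which $\rho=d$, and take its center as the origin.\footnote{They arrange this by translating $D$. Our proof uses the norm bounds only through $|\inner{s_j}{\theta}|\le1$ and $\inner{x-x'}{\theta}\le2$ for $x,x'\in D$, and both survive the translation. A translation does, however, leave an unknown constant offset in the observations. Choice (b) needs no translation and applies to every polytope as given.}
\item[(b)] \emph{Barycentric spanner} \citep{awerbuch2004}.
Let $S$ maximize $|\det(s_1,\dots,s_d)|$ over $D^d$.
Cramer's rule gives $|a_j|\le1$ for all $j$, so $S$ is a $d$-basis.
\end{enumerate}

\section{The SBE algorithm}
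\label{sec:algorithm}

Algorithm~\ref{alg:sbe} is the algorithm of \citet{li2019}, with epoch lengths rounded up to integers and with $S$ and $\zeta$ left as inputs.
Throughout, we assume that
\begin{equation}\label{eq:assumption}
S\text{ is an $A$-basis}\qquad\text{and}\qquad \zeta\ge4000\,dA^2L .
\end{equation}

\begin{algorithm}[ht]
\caption{Support Basis Exploration \citep{li2019}}
\label{alg:sbe}
Input: exploration set $S$, scale $\zeta$, horizon $T$.

Set $\hD_0=1$ and let $\hx_0$ be any vertex.

\For{epoch $m=1,2,\dots$, stopping after $T$ steps in total}{
Set $N_m=\big\lceil\zeta(4^m+\hD_{m-1}^{-2})\big\rceil$ and $\gamma_m=\hD_{m-1}^{-2}\big/(4^m+\hD_{m-1}^{-2})$.

\For{each of the next $N_m$ steps}{
With probability $\gamma_m$, explore a uniformly random element of $S$.

Otherwise play $\hx_{m-1}$.
}
Compute the estimate $\hth_m$ from \eqref{eq:estimate}.

Let $\hx_m$ be a vertex maximizing $\inner{\cdot}{\hth_m}$, and set $\hD_m=\max\{2^{-m},\gap(\hth_m)\}$.
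}
\end{algorithm}

Here $\gap(v)$ is the value of $\inner{\cdot}{v}$ at the best vertex minus its value at the second best, which is zero in case of a tie.
Equivalently,
\begin{equation}\label{eq:maxmin}
\gap(v)=\max_{x\in P}\ \min_{x'\in P\setminus\{x\}}\inner{x-x'}{v}.
\end{equation}
In particular $\gap(\theta)=\Delta$.
Since $\hD_{m-1}^{-2}\le4^{m-1}$, the definitions give
\begin{equation}\label{eq:lengths}
\zeta4^m\le N_m\le\tfrac32\zeta4^m,
\qquad
\zeta\hD_{m-1}^{-2}\le\gamma_mN_m\le2\zeta\hD_{m-1}^{-2}.
\end{equation}
An epoch $m\ge2$ starts only if $4^m\le N_{m-1}\le T$, so there are at most $\log T$ epochs.
We call an epoch \emph{complete} if the horizon does not cut it short.

\section{Parameter estimation}
\label{sec:parameter}

Let $\xi_j^t$ indicate that step $t$ explores $s_j$, and let $n_m=\gamma_mN_m/d$.
After a complete epoch $m$, the estimate $\hth_m$ is the solution of
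\begin{equation}\label{eq:estimate}
\inner{s_j}{\hth_m}=\frac1{n_m}\sum_{t\in\text{epoch }m}\xi_j^t\,y_t,\qquad j=1,\dots,d.
\end{equation}
For orthogonal $S$ this is the estimator of \citet{li2019}.
We measure its error on differences of actions:
\[
\eps_m=\max_{x,x'\in D}\big|\inner{x-x'}{\hth_m-\theta}\big|.
\]

\subsection{Error in one epoch}

\begin{lemma}\label{lem:error}
With probability at least $1-\delta/2$, every complete epoch $m$ with $\hD_{m-1}\le50A$ satisfies
\[
\eps_m\le\frac{\hD_{m-1}}5+2A\min\Big\{1,\frac C{N_m}\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $m$ and $j$, and condition on the history before epoch $m$.
This determines $\hD_{m-1}$, $N_m$, $\gamma_m$ and whether the epoch meets the hypotheses; suppose it does.
Put $p=\gamma_m/d$, $u_t=\inner{s_j}{\theta}+c_t(s_j)\in[-2,2]$ and
\[
X_t=\xi_j^t\eta_t+(\xi_j^t-p)u_t=\xi_j^ty_t-pu_t .
\]
With sums taken over the epoch, \eqref{eq:estimate} and $n_m=pN_m$ give
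\begin{equation}\label{eq:split}
\inner{s_j}{\hth_m-\theta}=\frac1{n_m}\sum_tX_t+\frac1{N_m}\sum_tc_t(s_j).
\end{equation}

Given $\F_{t-1}$, the variable $\xi_j^t$ is Bernoulli$(p)$ and independent of $(\eta_t,u_t)$.
So $(\xi_j^t-p)u_t$ has mean zero and second moment at most $4p$.
Let $|\lambda|\le1/4$.
By convexity and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we have, conditionally on $\F_{t-1}$,
\begin{align*}
\E\,e^{\lambda X_t}
&\le\tfrac12\E\,e^{2\lambda\xi_j^t\eta_t}+\tfrac12\E\,e^{2\lambda(\xi_j^t-p)u_t}\\
&\le\tfrac12\big(1-p+pe^{2\lambda^2}\big)+\tfrac12\big(1+16p\lambda^2\big)
\le1+10p\lambda^2 .
\end{align*}
Iterating over the epoch gives $\E\exp(\lambda\sum_tX_t)\le\exp(10n_m\lambda^2)$.
Let $\kappa=\hD_{m-1}/(10A)\le5$.
Markov's inequality with $\lambda=\pm\kappa/20$, followed by \eqref{eq:lengths} and \eqref{eq:assumption}, yields
\[
\Prob\Big[\Big|\sum_tX_t\Big|>n_m\kappa\Big]\le2e^{-n_m\kappa^2/40}\le2e^{-\zeta/(4000dA^2)}\le\frac{\delta}{2d\log T}.
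\]

Take a union bound over the at most $d\log T$ pairs $(m,j)$.
Outside an event of probability $\delta/2$, each quantity \eqref{eq:split} is at most $\kappa+\min\{1,C/N_m\}$ in absolute value.
The lemma follows because the coefficients of any $x-x'$ in the basis $S$ have $\ell_1$ norm at most $2A$.
\end{proof}

\subsection{Error across epochs}

Let $\event$ be the event of Lemma~\ref{lem:error}, and set
\[
B=\frac1\Delta+\frac{10AC}{\zeta}.
\]

\begin{lemma}\label{lem:decay}
On $\event$, every complete epoch $m$ satisfies $\eps_m\le\Delta/4+B4^{-m}$.
\end{lemma}

\begin{proof}
Replacing $\theta$ by $\hth_m$ moves each inner product in \eqref{eq:maxmin} by at most $\eps_m$, so it moves the max-min by at most $\eps_m$.
Hence
\begin{equation}\label{eq:lipschitz}
\hD_m\le\max\{2^{-m},\ \Delta+\eps_m\}.
\end{equation}
We show by induction that $\hD_m\le U_m:=\min\{50A,\ \frac54\Delta+B4^{-m}\}$.
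Since $2^{-m}\le\Delta+4^{-m}/\Delta$ and $A\ge1$, we always have $2^{-m}\le U_m$; this settles $m=0$.
If $\hD_{m-1}\le U_{m-1}$, then Lemma~\ref{lem:error} applies.
It gives $\eps_m\le12A$ and, as $N_m\ge\zeta4^m$,
\[
\eps_m\le\frac\Delta4+\Big(\frac45B+\frac{2AC}\zeta\Big)4^{-m}\le\frac\Delta4+B4^{-m}.
\]
This is the claimed bound.
The two estimates together give $\Delta+\eps_m\le U_m$, so \eqref{eq:lipschitz} completes the induction.
\end{proof}

\section{Regret estimation}
\label{sec:regret}

\begin{theorem}\label{thm:main}
Under \eqref{eq:assumption}, with probability at least $1-\delta$, SBE has regret
\[
\regret\le\frac{1280\,AC}{\Delta}+\frac{161\,\zeta\log T}{\Delta^2}.
\]
\end{theorem}

\begin{proof}
Let $Z_t$ indicate that $x_t\ne x^*$, and let $q_t=\E[Z_t\mid\F_{t-1}]$.
Since $\E[e^{Z_t}\mid\F_{t-1}]=1+(e-1)q_t\le e^{2q_t}$, the variable $\exp\sum_{t\le T}(Z_t-2q_t)$ has mean at most $1$.
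By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:count}
\regret\le2\sum_{t=1}^TZ_t\le4\sum_{t=1}^Tq_t+2\log\frac2\delta .
\end{equation}
Fix an outcome on which both \eqref{eq:count} and $\event$ hold.
Such outcomes have probability at least $1-\delta$.

\medskip
\noindent\textbf{Burn-in:}
By \eqref{eq:lengths}, the epochs with $4^m\le16B/\Delta$ have total length at most $32\zeta B/\Delta$.
In these epochs we use $q_t\le1$.

\medskip
\noindent\textbf{Later epochs:}
Let $4^m>16B/\Delta$.
Then $m\ge2$, because $16B/\Delta\ge16/\Delta^2\ge4$.
Lemma~\ref{lem:decay} gives $\eps_{m-1}\le\Delta/2$, so
\[
\inner{x^*-x}{\hth_{m-1}}\ge\Delta/2\qquad\text{for every vertex }x\ne x^*.
\]
Thus $\hx_{m-1}=x^*$ and $\hD_{m-1}\ge\Delta/2$.
The first fact gives $q_t\le\gamma_m$ throughout epoch $m$.
The second gives $\gamma_mN_m\le8\zeta/\Delta^2$ by \eqref{eq:lengths}.

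\medskip
There are at most $\log T$ epochs, so
\[
\sum_{t=1}^Tq_t\le\frac{32\zeta B}\Delta+\frac{8\zeta\log T}{\Delta^2}
\le\frac{320AC}\Delta+\frac{40\zeta\log T}{\Delta^2}.
\]
Substitute this into \eqref{eq:count} and use $2\log(2/\delta)\le\zeta/4\le\zeta/\Delta^2$.
\end{proof}

The two choices of Section~\ref{sec:prelim} have $A=d^{3/2}$ and $A=d$.
Both settings below therefore satisfy \eqref{eq:assumption}, and each gives a bound that implies \eqref{eq:original}.

\begin{corollary}\label{cor:main}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With the L\"owner--John axes and $\zeta=2^{14}d^5L$, as in Theorem~5.1 of \citet{li2019},\footnote{This is the value of $\zeta$ in their proof of that theorem. Their pseudocode shows $2^{14}d^6L$, the value for their polynomial-time variant, which we treat in Section~\ref{sec:efficiency}.}
\[
\regret=O\left(\frac{d^{3/2}C}\Delta+\frac{d^5\log(d\log T/\delta)\log T}{\Delta^2}\right).
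\]
\item[(b)] With a barycentric spanner and $\zeta=4000\,d^3L$,
\[
\regret=O\left(\frac{dC}\Delta+\frac{d^3\log(d\log T/\delta)\log T}{\Delta^2}\right).
\]
\end{enumerate}
\end{corollary}

\section{Computational efficiency}
\label{sec:efficiency}

The polynomial-time variant of \citet{li2019} uses an ellipsoid with $\rho=2d^{3/2}$ and the scale $\zeta=2^{14}d^6L$.
Then $A=2d^2$, and \eqref{eq:assumption} holds because $16000\le2^{14}$.
Theorem~\ref{thm:main} gives regret $O(d^2C/\Delta+d^6L\log T/\Delta^2)$.
This implies their bound for the variant, whose first term is $d^{5/2}C\log T/\Delta$.

The loss in dimension can be avoided with the following result.

\begin{theorem}[\citealp{awerbuch2004}]
Let $K\subseteq\reals^d$ be compact and span $\reals^d$.
In polynomial time, with $O(d^2\log d)$ calls to a linear optimization oracle for $K$, one can find $s_1,\dots,s_d\in K$ such that every point of $K$ is a linear combination of them with coefficients in $[-2,2]$.
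\end{theorem}

The output is a $2d$-basis, so with $\zeta=16000\,d^3L$ the bound of Corollary~\ref{cor:main}(b) still holds.
If $D$ is given by linear inequalities, $\gap(\hth_m)$ is also easy to compute.
Every vertex other than $\hx_m$ makes tight some inequality that is slack at $\hx_m$.
One linear program for each such inequality, over the face where it is tight, therefore finds the second best value.
See \citet{angulo2015} for the general problem of optimizing with forbidden vertices.

\section{Conclusion and open problems}
\label{sec:conclusion}

The guarantee for SBE rests on one comparison: an epoch inherits at most a fifth of the previous error, while the effect of the whole corruption budget shrinks by a factor of four per epoch.
The error thus falls below $\Delta/2$ within $O(AC/\Delta+\zeta/\Delta^2)$ steps and stays there, however the corruption is scheduled.

Conceding the burn-in is what makes the proof short, and it ties the method to a corruption term of order $C/\Delta$.
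We do not know whether a comparably short argument, for some other algorithm, gives the high-probability bound $\tilde O(1/\Delta+C)$ of \citet{wei2022}.

\end{document}
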